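# SHORT PROOFS OF PRIVATE QUANTILE GUARANTEES THROUGH LOSS COMPARISON AND RANDOM ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private conditional quantile function can be built from a Huber regression and a noisy estimate of its residual distribution. The known proof of the prediction bound for this learner passes through symmetrization, an ordering of convolutions, an energy-distance identity, and a discrete sine transform. We prove the bound without them. With the offsets held at their population values, the Huber loss minus the integrated pinball loss is even and nondecreasing in the absolute residual. One reflection then gives the Huber-to-quantile inequality. Rounding a uniform point randomly to the grid handles projection and interpolation together. The assumptions are unchanged, the finite-sample bound is no larger, and the residual approximation term in its summary is halved. The optimization lemma we use also yields the companion bound for joint learning.

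## 1 INTRODUCTION

When all quantile levels share one input effect, a private learner has few coefficients to perturb. DP-ShareQ (Anonymous, 2027), which we call the source, develops this idea in two learners. Joint fits the input effect and the level offsets simultaneously. CDF fits the input effect by Huber regression and reads the offsets from a private residual distribution.

The source's analysis culminates in the prediction bound for CDF, its Theorem 6. The core of that bound is its Theorem 5, which converts Huber excess risk into quantile excess risk. We take these two statements as the main theorem and prove them in their detailed finite-sample form.

Two changes shorten the proof. First, we do not track the optimal offsets as the location varies. We hold them fixed, which leaves two losses of one real variable whose derivatives can be compared directly. Second, we do not compute Fourier coefficients on the grid. We average the projection inequality over shifts of the grid, after which the ordinary Parseval identity suffices. Table 1 lists what these changes replace.

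**Table 1:** Ingredients of the two proofs. Appendix numbers in the middle column refer to the source.

| Step | Source | This paper |
|---|---|---|
| Huber risk to quantile risk | Mean-difference formula, convolution form of the Huber loss, ordering of central probabilities, energy-distance identity (A.2, A.8) | One derivative comparison and one reflection |
| Restriction to a band | Symmetrization and optimality of the pooled curve (A.3) | Not needed |
| Residual CDF on a grid | Discrete sine transform, coefficient discretization, discrete tail and interpolation bounds (A.11) | Random rounding and Parseval |
| Optimization | Two analyses, and a noiseless coupling for the residual range (A.6, A.9) | The first analysis, extended to both learners |

The stability and optimization arguments are adapted from the source and proved here in full. They also give its Theorem 4, the bound for Joint, so all three of its theorems are covered.

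## 2 THE SHARED MODEL

The data $D$ consist of $n$ independent copies $z_i=(x_i,y_i)$ of $(X,Y)$, where

$$Y=\phi(X)^\top\beta_*+E,\qquad \mathbb E|E|<\infty,\qquad \phi:\mathcal X\to\mathbb R^p,\quad \|\phi(x)\|\le1.$$

Given $X$, the error $E$ is symmetric about zero. Write $E_\beta=Y-\phi(X)^\top\beta$, let $G_\beta$ be its CDF, and put $G_*=G_{\beta_*}$. Unmarked norms are Euclidean for vectors and $L^2$ for functions.

Fix a band $B=[a,1-a]$ with $0<a<1/2$ and width $w=1-2a$. With $\rho_\tau(r)=r(\tau-\mathbf 1\{r<0\})$, the risk of a predictor is

$$\mathcal R_B(q)=\frac1w\int_B\mathbb E\rho_\tau\{Y-q(X,\tau)\}\,d\tau .$$

Let $q^*$ be the true conditional quantile function and $q_{\rm pool}=\phi^\top\beta_*+G_*^{-1}$. The cost of sharing is $\mathcal A_B=\mathcal R_B(q_{\rm pool})-\mathcal R_B(q^*)$.

The Huber loss $\ell_h$ is the even function with $\ell_h(0)=0$ and $\ell_h'(r)=\min\{r/(2h),1/2\}$ for $r\ge0$. Its population risk is $H_P(\beta)=\mathbb E\ell_h(E_\beta)$.

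## 3 THE PRIVATE LEARNERS

Both learners assume $|Y|\le1$ and run the same iteration. Let $\mathcal L_D$ and $\mathcal L_P$ be the sample and population means of a record loss $\mathcal L(\theta;z)$. Given a convex quadratic penalty $R\ge0$, a closed convex set $\mathcal K$, a fixed $\theta_0\in\mathcal K$, and an even $T$, set

$$\theta_{t+1}=\operatorname{prox}_{\eta(R+I_{\mathcal K})}\{\theta_t-\eta(\nabla\mathcal L_D(\theta_t)+\xi_t)\},\qquad \widehat\theta=\frac2T\sum_{t=T/2+1}^T\theta_t. \tag{1}$$

Here $I_{\mathcal K}$ is the convex indicator of $\mathcal K$. The $\xi_t$ are i.i.d. centered Gaussian vectors, independent of $D$, with $\mathbb E\|\xi_t\|^2=\sigma^2$. We write $\mathcal F_D=\mathcal L_D+R$ and let $\theta_D$ be a measurable minimizer of $\mathcal F_D$ on $\mathcal K$.

The parameters $\mu,\mu_A,\mu_C,U_M>0$ and $\Omega\succ0$ below come from the source's privacy calibration. Their values play no role in our proofs.

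### 3.1 CDF: A HUBER FIT FOLLOWED BY A RESIDUAL DISTRIBUTION

**Location.** The estimate $\widehat\beta$ is the output of (1) for the loss $\ell_h(y-\phi(x)^\top\beta)$, with $R=\lambda\|\cdot\|^2/2$, $\mathcal K=\mathbb R^p$, $\theta_0=0$, and noise covariance $TI_p/(n^2\mu_A^2)$.

**Residual distribution.** Every residual at $\beta$ lies in $[-1-\sup_x\phi(x)^\top\beta,\ 1-\inf_x\phi(x)^\top\beta]$. The length $b_\beta$ of this interval is at most $2+2\|\beta\|$. Map the interval for $\widehat\beta$ affinely onto $[0,1]$, and let $F$ be the empirical CDF of the mapped training residuals. Define

$$e_k(t)=\sqrt2\sin(\pi kt),\qquad c_k(F)=\int\frac{\sqrt2\cos(\pi ku)}{\pi k}\,dF(u),\qquad \widetilde F(t)=t+\sum_{k=1}^M\{c_k(F)+Z_k\}e_k(t). \tag{2}$$

The $Z_k$ are fresh independent centered Gaussians with variances $2U_M/(\pi^2n^2\mu_C^2k)$. Their total variance $V$ is at most $U_M\log(eM)/(n^2\mu_C^2)$.

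Take $K>M$ and knots $t_j=j/K$. Project the vector $(\widetilde F(t_j))_{j=0}^K$ in Euclidean norm onto $\{0=v_0\le\dots\le v_K=1\}$, and interpolate linearly to obtain $\widehat F$. Mapping back gives a CDF $\widehat G$. The prediction $\widehat q_C$ is $\phi^\top\widehat\beta+\widehat G^{-1}$, clipped to $[-1,1]$.

### 3.2 JOINT: ONE FIT FOR ALL LEVELS

Joint uses bounded shared curves $q_\theta(x,\tau)$ that are linear in $\theta$, continuous in $\tau$, and nondecreasing in $\tau\in B$ when $\theta\in\mathcal K$. Given a probability measure $\nu=\sum_{j=1}^mw_j\delta_{\tau_j}$ on levels $\tau_1<\dots<\tau_m$ in $B$, its loss is

$$\mathcal L(\theta;x,y)=\sum_jw_j\,\mathbb E_W\rho_{\tau_j}\{y-q_\theta(x,\tau_j)+W\},\qquad W\sim{\rm Unif}[-h_J,h_J].$$

The noise covariance is $T\Omega/(n^2\mu^2)$, and $\widehat q_J$ is $q_{\widehat\theta}$ clipped to $[-1,1]$. Let $L_J$ bound the smoothness of every $\mathcal L_D$. Let $G_J$ and $\Delta_J$ be the largest norm and the diameter of

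$$\mathcal G=\operatorname{conv}\Big\{\sum_jw_j(\mathbf 1\{j>l\}-\tau_j)\nabla_\theta q_\theta(x,\tau_j):x\in\mathcal X,\ 0\le l\le m\Big\}.$$

## 4 STATISTICAL GUARANTEES

All proofs are in Appendix A.

### 4.1 FROM HUBER LOSS TO QUANTILE RISK

**Theorem 1** (Transfer; Theorem 5 of the source). *Suppose the conditional densities of $E$ are even and nonincreasing on $(0,\infty)$, and the marginal density of $E$ is at most $1/(2h)$. Then $\beta_*$ minimizes $H_P$. For every $\beta$ and every CDF $G$ with a finite first moment,*

$$\mathcal R_B(\phi^\top\beta+G^{-1})-\mathcal R_B(q^*)\le\mathcal A_B+\frac1w\Big\{H_P(\beta)-H_P(\beta_*)+\tfrac12\|G-G_\beta\|^2\Big\}. \tag{3}$$

This theorem does not require a bounded response. Its proof also covers $B=(0,1)$.

### 4.2 PREDICTION ERROR OF CDF

Put $\chi=(1+\eta\lambda)^{-1}$ and

$$\mathcal E_{\rm loc}=\mathbb EH_P(\widehat\beta)-H_P(\beta_*),\qquad S_T=\frac2T\sum_{t=T/2+1}^T\frac{1-\chi^t}{\lambda n},\qquad \mathcal C=\sum_{k>M}\frac2{\pi^2k^2}+\frac1{3K}+V,$$

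$$B_\lambda=\min\Big\{\frac1{2\lambda},\sqrt{\frac{2\ell_h(1)}\lambda}\Big\},\qquad B_C=2+2B_\lambda+\frac2{\sqrt{\lambda(2+\eta\lambda)}}.$$

**Theorem 2** (CDF; Theorem 6 of the source). *Assume the conditions of Theorem 1, $|Y|\le1$, $\lambda>0$, $0<\eta\le4h$, and $K>M\ge1$. Then*

$$\begin{aligned}\mathbb E\mathcal R_B(\widehat q_C)-\mathcal R_B(q^*)&\le\mathcal A_B+\frac1w\Big[\mathcal E_{\rm loc}+\tfrac12\mathbb E\|\widehat G-G_{\widehat\beta}\|^2\Big]\\ &\le\mathcal A_B+\frac1w\Big[\mathcal E_{\rm loc}+\Big(\mathcal C+\frac1{4n}\Big)\mathbb Eb_{\widehat\beta}+4S_T\Big].\end{aligned} \tag{4}$$

*If $\|\beta_*\|\le B_0$, the left side is at most*

$$\mathcal A_B+\frac{\lambda B_0^2}{2w}+\frac{B_C}{wM}+O\Big(\frac1T+\frac1n+\frac{\eta Tp}{n^2\mu_A^2}+\frac{U_M\log(eM)}{n^2\mu_C^2}\Big), \tag{5}$$

*with an implied constant depending only on $h,\lambda,\eta,w$.*

The source proves (5) for $K\ge2M$, with $2B_C/(wM)$ in place of $B_C/(wM)$. Its version of (4) replaces $\mathcal C$ and $\mathbb Eb_{\widehat\beta}$ by quantities that are at least as large, as Appendix A.6 verifies.

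### 4.3 PREDICTION ERROR OF JOINT

For a fixed $u\in\mathcal K$, let $M_u=\sup_{x,\tau\in B}|q_u(x,\tau)|$. Put $\omega(N)=2N+(1+N)w$ and $d_m=\sup_{t\in B}|\nu([a,t])-(t-a)/w|$. Define

$$\mathcal E_J=\mathcal R_B(q_u)-\mathcal R_B(q_{\rm pool})+R(u)+\frac{h_J}4+\{\omega(1)+\omega(M_u)\}d_m,$$

$$\mathcal B_J=\mathbb E\Big[\frac{\|\theta_0-\theta_D\|^2}\eta+\frac{2\eta L_J}{2-\eta L_J}\{\mathcal F_D(\theta_0)-\mathcal F_D(\theta_D)\}\Big].$$

**Theorem 3** (Joint; Theorem 4 of the source). *If $|Y|\le1$, $0<\eta L_J<2$, and $\mathcal B_J<\infty$, then*

$$\mathbb E\mathcal R_B(\widehat q_J)-\mathcal R_B(q^*)\le\mathcal A_B+\mathcal E_J+\frac{\mathcal B_J}T+\frac{4\eta T\operatorname{tr}\Omega}{(2-\eta L_J)^2n^2\mu^2}+\frac{\eta G_J\Delta_J(3T+2)}{4n}. \tag{6}$$

## 5 RELATED WORK

The learners and the three theorems are due to Anonymous (2027), whose proofs are the only earlier ones we know. The shared model is composite quantile regression (Zou & Yuan, 2008). Feng et al. (2024) compare that method with convex M-estimation, and Tu et al. (2026) relate it to rank regression. The derivative of our fixed-offset loss is a clipped form of the classical Wilcoxon score.

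Inequality (7) below is a band version of the standard decomposition of the continuous ranked probability score (Gneiting & Raftery, 2007). Inequality (8) is the one-dimensional case of Anderson's (1955) inequality. We prove it by the reflection familiar from polarization (Burchard, 2009). The source uses an Anderson-type comparison for interval probabilities of convolutions. Our change is to apply it to a difference of losses.

Tao & Sarwate (2026) show that isotonic projection on the whole interval does not increase the $L^2$ error of a private CDF. Westling et al. (2020) study isotonic correction on a grid. Random rounding to neighboring knots is a standard device, with the weights of linear binning (Hall & Wand, 1996). We use it to pass from the grid inequality to the continuous norm.

The stability method is that of Bousquet & Elisseeff (2002) and Hardt et al. (2016). Lemma 5 follows the proof of the source's Lemma 9 but retains the curvature of the penalty, which lets it cover CDF as well. The derivation of (13) condenses the proof of the source's Lemma 11.

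## 6 LIMITATIONS AND CONCLUSION

The simplification lies in the transfer inequality and the residual stage. For Joint alone, our argument is essentially the original one. We do not revisit the source's privacy propositions or sharpness examples, which the three prediction bounds do not use.

The short proof also separates the roles of the distributional assumptions. The density bound makes the Huber loss at least as steep as the integrated pinball loss. Symmetry and unimodality then ensure that a shift costs at least as much under the steeper loss.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## A PROOFS OF THE GUARANTEES

### A.1 PROOF OF THE TRANSFER INEQUALITY

**Fixing the offsets.** Let $\Lambda_G(r)=\int_B\rho_\tau\{r-G^{-1}(\tau)\}\,d\tau$, so that $w\mathcal R_B(\phi^\top\beta+G^{-1})=\mathbb E\Lambda_G(E_\beta)$. The Lipschitz function $c\mapsto\mathbb E\rho_\tau(E_\beta-c)$ has derivative $G_\beta(c)-\tau$ almost everywhere. Integrating from $G_\beta^{-1}(\tau)$ to $G^{-1}(\tau)$, and then over $B$, gives

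$$\mathbb E\Lambda_G(E_\beta)-\mathbb E\Lambda_{G_\beta}(E_\beta)=\int_{\mathbb R}\int_B|G_\beta(c)-\tau|\,\mathbf 1\{\tau\text{ is between }G(c)\text{ and }G_\beta(c)\}\,d\tau\,dc .$$

The right side lies between $0$ and $\frac12\|G-G_\beta\|^2$. Use the upper bound for $G$ and the lower bound for $G_*$. With $\Lambda=\Lambda_{G_*}$, this yields

$$\mathbb E\Lambda_G(E_\beta)\le\mathbb E\Lambda(E_\beta)+\tfrac12\|G-G_\beta\|^2. \tag{7}$$

**Comparing the losses.** The derivative $\Lambda'(r)=\int_B(\tau-\mathbf 1\{\tau>G_*(r)\})\,d\tau$ equals $G_*(r)-\frac12$ clipped to $[-w/2,w/2]$. It is odd, and for $r\ge0$ the density bound gives

$$\Lambda'(r)\le G_*(r)-\tfrac12\le\min\{r/(2h),1/2\}=\ell_h'(r).$$

Hence $\ell_h-\Lambda$, like $\ell_h$ itself, is even, Lipschitz, and nondecreasing in $|r|$.

**One reflection.** Let $\psi$ be either of these two functions, and let $f$ be a conditional density of $E$. For any shift $s$, the substitution $r\mapsto-r-s$ gives

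$$2\int\{\psi(r+s)-\psi(r)\}f(r)\,dr=\int\{\psi(r+s)-\psi(r)\}\{f(r)-f(r+s)\}\,dr\ge0, \tag{8}$$

because each factor on the right is zero or has the sign of $|r+s|-|r|$. Taking $s=\phi(X)^\top(\beta_*-\beta)$ and averaging over $X$ gives $\mathbb E\psi(E_\beta)\ge\mathbb E\psi(E)$.

For $\psi=\ell_h$, this says that $\beta_*$ minimizes $H_P$. For $\psi=\ell_h-\Lambda$, it says that

$$\mathbb E\Lambda(E_\beta)\le w\mathcal R_B(q_{\rm pool})+H_P(\beta)-H_P(\beta_*).$$

Substitution in (7) proves Theorem 1. □

### A.2 THE RESIDUAL CDF BY RANDOM ROUNDING

**Lemma 4** (Projection and interpolation). *Let $F$ and $G$ be CDFs of distributions on $[0,1]$, and construct $\widehat F$ from $F$ as in Section 3.1. Then*

$$\tfrac12\mathbb E\|\widehat F-G\|^2\le\|F-G\|^2+\mathcal C .$$

*Proof.* Draw $t$ uniformly from $[0,1]$, and round it to $\bar t=t_j$ with probability $(1-K|t-t_j|)_+$, independently of the noise. Linear interpolation means that $\widehat F(t)$ is the average of $\widehat F(\bar t)$ over the rounding. For fixed noise, we claim that

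$$\|\widehat F-G\|^2\le\mathbb E\{\widehat F(\bar t)-G(t)\}^2\le\mathbb E\{\widetilde F(\bar t)-G(t)\}^2. \tag{9}$$

The first step is Jensen's inequality. For the second, $\widehat F=\widetilde F$ at the two end knots, and the other knots contribute

$$\int_{-1/K}^{1/K}(1-K|s|)\sum_{j=1}^{K-1}\{\widehat F(t_j)-G(t_j+s)\}^2\,ds .$$

For each $s$, the vector $(0,G(t_1+s),\dots,G(t_{K-1}+s),1)$ belongs to the convex set onto which we project. Replacing $\widehat F$ by $\widetilde F$ therefore cannot decrease the sum, which proves (9).

Let $g$ be the series $\widetilde F$ without noise. Since the $Z_k$ are independent and centered and $e_k^2\le2$, averaging (9) over the noise gives

$$\tfrac12\mathbb E\|\widehat F-G\|^2\le\tfrac12\mathbb E\{g(\bar t)-G(t)\}^2+V\le\|g-G\|^2+\mathbb E\{g(\bar t)-g(t)\}^2+V .$$

Integration by parts shows that the $c_k(F)$ are the coefficients of $F(t)-t$ in the orthonormal basis $(e_k)$, and likewise for $G$. As $c_k^2\le2/(\pi k)^2$, Parseval's identity gives

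$$\|g-G\|^2\le\|F-G\|^2+\sum_{k>M}\frac2{\pi^2k^2},\qquad \|g'\|^2\le1+2M<2K .$$

Finally, let $t=t_j+s$ with $0\le s\le1/K$. For either outcome of the rounding, the probability times the distance moved is $s(1-Ks)$. Cauchy–Schwarz on $[t_j,t]$ and on $[t,t_{j+1}]$ thus gives

$$\mathbb E\big[\{g(\bar t)-g(t)\}^2\mid t\big]\le s(1-Ks)\int_{t_j}^{t_{j+1}}(g')^2 .$$

Integrating over $s$ and summing over $j$ bounds the rounding term by $\|g'\|^2/(6K^2)\le1/(3K)$. □

### A.3 NOISY PROXIMAL DESCENT FOR BOTH LEARNERS

We use two standard facts. If $f$ is convex and $L$-smooth and $0<\eta\le2/L$, then $\theta\mapsto\theta-\eta\nabla f(\theta)$ is $1$-Lipschitz (Hardt et al., 2016, Lemma 3.6). If $R$ is $\lambda$-strongly convex, with $\lambda\ge0$, then the proximal map in (1) is $\chi$-Lipschitz, where $\chi=(1+\eta\lambda)^{-1}$. Indeed, this map inverts the $(1+\eta\lambda)$-strongly monotone operator ${\rm Id}+\eta\,\partial(R+I_{\mathcal K})$.

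Let $\widehat\theta'$ be the output of (1), with the same noise, after $z_1$ is replaced by an independent copy.

**Lemma 5** (Learning error). *Let every $\mathcal L_D$ be convex and $L$-smooth, and let $R$ be $\lambda$-strongly convex. At each point of $\mathcal K$, suppose the record gradients have norm at most $\Gamma$ and differ by at most $\Delta$. Assume $\eta L\le2$ and $\kappa:=2-\eta L+\eta\lambda>0$. Put $c=\eta L/\kappa$ and*

$$S=\frac{2\eta\Delta}{Tn}\sum_{t=T/2+1}^T\sum_{s=1}^t\chi^s,\qquad \gamma=\frac1T\mathbb E\Big[\frac{\|\theta_0-\theta_D\|^2}\eta+2c\{\mathcal F_D(\theta_0)-\mathcal F_D(\theta_D)\}\Big]+\eta(1+c)^2\sigma^2 .$$

*Then, for every fixed $u\in\mathcal K$,*

$$\|\widehat\theta-\widehat\theta'\|\le S,\qquad \mathbb E[\mathcal F_D(\widehat\theta)-\mathcal F_D(\theta_D)]\le\gamma,\qquad \mathbb E\mathcal L_P(\widehat\theta)\le\mathcal L_P(u)+R(u)+\gamma+\Gamma S. \tag{10}$$

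*Proof.* **Stability.** The two facts give $\|\theta_{t+1}-\theta'_{t+1}\|\le\chi(\|\theta_t-\theta_t'\|+\eta\Delta/n)$. Iterate and average.

**Optimization.** Write $\delta=\theta_{t+1}-\theta_t$. The point $\theta_{t+1}$ minimizes the $2(1+\eta\lambda)$-strongly convex function

$$v\mapsto\|v-\theta_t\|^2+2\eta R(v)+2\eta\langle\nabla\mathcal L_D(\theta_t)+\xi_t,v\rangle$$

on $\mathcal K$. Convexity and smoothness give $\mathcal L_D(\theta_{t+1})-\mathcal L_D(v)\le\langle\nabla\mathcal L_D(\theta_t),\theta_{t+1}-v\rangle+L\|\delta\|^2/2$. Hence, for $v\in\mathcal K$,

$$\begin{aligned}2\eta\{\mathcal F_D(\theta_{t+1})-\mathcal F_D(v)\}\le{}&\|\theta_t-v\|^2-(1+\eta\lambda)\|\theta_{t+1}-v\|^2\\&-(1-\eta L)\|\delta\|^2-2\eta\langle\xi_t,\theta_{t+1}-v\rangle .\end{aligned} \tag{11}$$

Add (11) at $v=\theta_D$ to $c$ times (11) at $v=\theta_t$. The terms containing $\delta$ total

$$-\|\delta\|^2-2\eta(1+c)\langle\xi_t,\delta\rangle\le\eta^2(1+c)^2\|\xi_t\|^2 .$$

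The remaining noise term, $-2\eta\langle\xi_t,\theta_t-\theta_D\rangle$, has mean zero. The squared distances and the differences $\mathcal F_D(\theta_{t+1})-\mathcal F_D(\theta_t)$ telescope, leaving $\sum_{t=1}^T\mathbb E[\mathcal F_D(\theta_t)-\mathcal F_D(\theta_D)]\le T\gamma/2$. Discard the first half of these nonnegative terms and use convexity.

**Generalization.** The output $\widehat\theta'$ has the law of $\widehat\theta$ and is independent of $z_1$. The algorithm is symmetric in the records, so

$$\mathbb E\mathcal L_P(\widehat\theta)=\mathbb E\mathcal L(\widehat\theta';z_1)\le\mathbb E\mathcal L(\widehat\theta;z_1)+\Gamma S=\mathbb E\mathcal L_D(\widehat\theta)+\Gamma S\le\mathbb E\mathcal F_D(u)+\gamma+\Gamma S .\qquad\square$$

### A.4 PROOF OF THE BOUND FOR CDF

**Location.** Lemma 5 applies with $L=1/(2h)$, $\Gamma=1/2$, $\Delta=1$, and $\kappa\ge\eta\lambda$. It gives $S=S_T\le1/(\lambda n)$. The empirical minimizer $\beta_D$ satisfies $\lambda\beta_D=-\nabla\mathcal L_D(\beta_D)$ and $\lambda\|\beta_D\|^2/2\le\mathcal F_D(0)\le\ell_h(1)$, so $\|\beta_D\|\le B_\lambda$. Strong convexity gives $\mathbb E\|\widehat\beta-\beta_D\|^2\le2\gamma/\lambda$. Therefore

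$$\gamma=O\Big(\frac1T+\frac{\eta Tp}{n^2\mu_A^2}\Big),\qquad \mathcal E_{\rm loc}\le\frac{\lambda\|\beta_*\|^2}2+\gamma+\frac{S_T}2,\qquad \mathbb Eb_{\widehat\beta}\le2+2B_\lambda+2\sqrt{2\gamma/\lambda}. \tag{12}$$

**Reuse of the sample.** Let $F_\beta$ be the empirical CDF of the residuals of $D$ at $\beta$. Put $I_\beta(r)=\mathbf 1\{y_1-\phi(x_1)^\top\beta\le r\}$ and

$$\Psi(\beta)=\int_{\mathbb R}(F_\beta-G_\beta)(I_\beta-G_\beta).$$

Changing $\beta$ to $\beta'$ moves every residual by at most $\|\beta-\beta'\|$. It therefore moves each of $F_\beta,G_\beta,I_\beta$ by at most that amount in $L^1$. Both factors are bounded by one in absolute value, so $\Psi$ is $4$-Lipschitz.

Given $\widehat\beta'$ and $z_2,\dots,z_n$, the record $z_1$ is a fresh observation. Thus $I_{\widehat\beta'}-G_{\widehat\beta'}$ is centered, and $\Psi(\widehat\beta')$ has conditional mean $n^{-1}\int G_{\widehat\beta'}(1-G_{\widehat\beta'})\le b_{\widehat\beta'}/(4n)$. By symmetry in the records,

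$$\mathbb E\|F_{\widehat\beta}-G_{\widehat\beta}\|^2=\mathbb E\Psi(\widehat\beta)\le\frac{\mathbb Eb_{\widehat\beta}}{4n}+4S_T. \tag{13}$$

**Combining the bounds.** Since $|Y|\le1$, clipping does not increase the pinball loss. Theorem 1 therefore gives the first line of (4). Condition on $D$ and $\widehat\beta$, and apply Lemma 4 to the rescaled versions of $F_{\widehat\beta}$ and $G_{\widehat\beta}$. In the original units, after taking expectations,

$$\tfrac12\mathbb E\|\widehat G-G_{\widehat\beta}\|^2\le\mathbb E\|F_{\widehat\beta}-G_{\widehat\beta}\|^2+\mathcal C\,\mathbb Eb_{\widehat\beta}.$$

Together with (13), this is the second line of (4).

If $\gamma\le1/(4+2\eta\lambda)$, then (12) gives $\mathbb Eb_{\widehat\beta}\le B_C$. Since $\mathcal C\le(2/\pi^2+1/3)/M+V\le1/M+V$, the bound (5) follows from (4) and (12). For larger $\gamma$, the excess risk is at most $2=O(\gamma)$, because responses and predictions lie in $[-1,1]$. This proves Theorem 2. □

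### A.5 PROOF OF THE BOUND FOR JOINT

For $\theta\in\mathcal K$ and fixed $W$, the indicators $\mathbf 1\{q_\theta(x,\tau_j)>y+W\}$ are nondecreasing in $j$. Averaging over $W$ places every record gradient in $\mathcal G$. Apply Lemma 5 with $\lambda=0$, $L=L_J$, $\Gamma=G_J$, and $\Delta=\Delta_J$. Then $1+c=2/(2-\eta L_J)$ and $S=\eta\Delta_J(3T+2)/(4n)$, so $\gamma+\Gamma S$ is the sum of the last three terms of (6).

Let $\mathcal R_\nu$ be the pinball risk averaged over $\nu$. Since $\rho_\tau(r)=|r|/2+(\tau-\frac12)r$, smoothing adds between $0$ and $\mathbb E|W|/2=h_J/4$ to the loss. Clipping does not increase the loss, so

$$\mathbb E\mathcal R_\nu(\widehat q_J)\le\mathcal R_\nu(q_u)+h_J/4+R(u)+\gamma+\Gamma S .$$

If $q(x,\cdot)$ is continuous, nondecreasing, and bounded in absolute value by $N$, then $\tau\mapsto\rho_\tau\{y-q(x,\tau)\}$ has variation at most $\omega(N)$ on $B$. Indeed, the loss is $1$-Lipschitz in the prediction and $(1+N)$-Lipschitz in the level. Integration by parts gives $|\mathcal R_B(q)-\mathcal R_\nu(q)|\le\omega(N)d_m$. Applying this to $\widehat q_J$ and $q_u$ proves Theorem 3. □

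### A.6 COMPARISON WITH THE ORIGINAL CONSTANTS

The proofs above are complete. This subsection only checks that (4) implies the source's Equation (35).

**Residual constant.** In place of $\mathcal C$, the source has $\{\sqrt{Q+V}+(3K)^{-1/2}\}^2$. Here $Q$ is a sum over $1\le k<K$ of terms that are each at least $1/(2K^2)$, so $Q\ge1/(4K)$. For $k>M$, the $k$th term is $\{2K^2\sin^2(\pi k/2K)\}^{-1}\ge2/(\pi k)^2$. The cross term of the square covers the rest of the series in $\mathcal C$:

$$2\sqrt{\frac{Q+V}{3K}}\ge\frac1{\sqrt3K}>\frac4{\pi^2K}\ge\sum_{k\ge K}\frac2{\pi^2k^2}.$$

The source's constant therefore exceeds $\mathcal C$ for all $K>M\ge1$.

**Residual range.** In place of $\mathbb Eb_{\widehat\beta}$, the source has $2+D_\phi(B_\lambda+\sqrt{v_T})$, where $D_\phi=\operatorname{diam}\phi(\mathcal X)$ and $v_T=\eta^2\sigma^2\sum_{s=1}^T\chi^{2s}$. We repeat its reason that this is an upper bound.

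The noiseless iterates $\beta_t^0$ do not increase $\mathcal F_D$, by (11). They also satisfy $\|\beta^0_{t+1}\|\le\chi(\|\beta_t^0\|+\eta/2)$. These two facts give $\|\beta_t^0\|\le B_\lambda$. Contraction gives

$$\mathbb E\|\beta_{t+1}-\beta_{t+1}^0\|^2\le\chi^2\big(\mathbb E\|\beta_t-\beta_t^0\|^2+\eta^2\sigma^2\big).$$

Hence $\mathbb E\|\widehat\beta\|\le B_\lambda+\sqrt{v_T}$, and $b_\beta\le2+D_\phi\|\beta\|$ completes the comparison.
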